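# Blind Identification of Graphs and Graph Filters via Spectral Flatness: Sharp Sampling Complexity on Sparse Random Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blind tests for low pass graph signals rely on patterns in a few leading eigenvectors, because the graph that defines the frequencies is unknown. This paper determines how many signals are needed to learn the graph and the filter themselves. We consider random graphs on $N$ nodes with common expected degree $d\to\infty$, $d=N^{o(1)}$, including the stochastic block model. The signals are Gaussian and stationary. Their power spectrum is unknown, bounded above and below, and has a non-constant profile of bounded variation across the bulk frequencies. It need not be low pass or monotone. We prove an all-or-nothing transition at $M_\star=d\log N/W$ samples, where $W$ is the logarithm of the ratio of the arithmetic and geometric means of the power spectrum. With $(1+\varepsilon)M_\star$ samples, exhaustive maximum likelihood recovers the profile and all but a vanishing fraction of the edges. With $(1-\varepsilon)M_\star$ samples, no sparse estimate contains a positive fraction of the edges, even if the filter is known. We also obtain blind low pass detectors that are consistent under a margin condition.

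## I. Introduction

Graph signal processing models network data as the output of a graph filter. Many of its tools assume that the filter is low pass. This assumption is hard to check when the graph is unknown, since it is the graph that orders the frequencies.

Zhang, He and Wai [1] posed this blind detection problem as a first step towards identifying network dynamics without the topology. They noted that it is ill-posed in general: the same signals can be low pass for one graph and not for another. They therefore considered graphs with $K$ clusters and filters with cutoff $K$, and tested whether the leading eigenvectors of the sample covariance are clusterable. Related detectors treat $K=1$ [2] and partial observations [3]. These tests concern the first $K$ frequencies. They leave open whether the whole system can be identified blindly, and at what cost.

We answer this question for sparse random graphs with growing degree and Gaussian signals (assumptions H1 and H2 below). The answer depends on the filter through one number,
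$$W=\log\frac{\text{arithmetic mean of the power spectrum}}{\text{geometric mean of the power spectrum}}.$$
The quantity $e^{-W}$ is the classical spectral flatness measure [4]. Our contributions are as follows.

- We show that the blind problem is well-posed among nearly regular, locally tree-like graphs of the given degree. An approximation of the covariance determines the profile of the power spectrum and almost every edge, even for non-monotone filters (Proposition 1).
- We find the sampling complexity with its exact constant, $M_\star=d\log N/W$. Above it, the graph and the profile are recovered jointly. Below it, even partial recovery with a known filter is impossible (Theorems 1–3). To first order, knowing the filter saves no samples, and a low pass filter is no more informative than a band pass filter of equal flatness.
- We derive blind low pass detectors under a margin condition, both for cutoffs proportional to $N$ and, with additional regularity, for the cutoff $K$ of [1] (Corollary 1).

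These results are information-theoretic. Our estimator is an exhaustive search, and we make no claim about efficient algorithms.

Graph learning under an unknown filter has been studied through the eigenvectors of the covariance [5], [6], and for parametric one-to-one filters [7]. For Gaussian graphical models, [8] gives necessary and sufficient sample sizes on random graphs, and [9] matches the minimax lower bound up to a constant. In those models the precision matrix is supported on the graph. For a general filter, neither the precision matrix nor the covariance is. All-or-nothing transitions are known for sparse regression [10] and for planted subgraphs with conditionally independent observations on node pairs [11], [12]. Here the signals depend on the graph through paths of all lengths.

Several ideas in the proofs have earlier sources. Reeves and Pfister [13] computed increments of mutual information by showing that a new scalar measurement is nearly Gaussian. We prove such a statement for an entire graph signal, using energy increment as in [14] and a low-complexity principle in the spirit of [15]. We also use Talagrand's transport inequality [16] in the manner of [17], a form of Shearer's inequality [18], the Chebyshev expansion in nonbacktracking walks [19], and an asymmetry argument like that of [20].

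Section II states the model. Section III gives the estimator, and Section IV its sampling complexity. Section V contains applications. The proofs are in the Appendix.

## II. Problem Statement

Let $G=([N],E)$ be an undirected graph. All limits are taken as $N\to\infty$, and logarithms are natural.

**H1.** *The edges are independent, with probabilities $p_{ij}\le\kappa d/N$ and $\sum_jp_{ij}=d$ for every $i$. Here $\kappa$ is fixed, $d\to\infty$ and $\log d=o(\log N)$.*

In this range of degrees, H1 includes Erdős–Rényi graphs and the model $\mathsf{SBM}(K,N,r,p)$ with fixed $K$. The latter has $K$ equal blocks, with edge probability $p+r$ inside blocks and $r$ between them.

The shift operator is the normalized Laplacian $L=I-D^{-1/2}AD^{-1/2}$, where $A$ and $D$ are the adjacency and degree matrices and $0^{-1/2}:=0$. Its eigenvalues $\lambda_1\le\dots\le\lambda_N$ are the graph frequencies. We observe $Y_M=(y_1,\dots,y_M)$, where
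$$y_m=h(L)x_m+n_m,\qquad x_m\sim\mathcal N(0,I),\quad n_m\sim\mathcal N(0,\sigma^2I),$$
and the excitations, the noises and $G$ are independent. This is the model of [1] with Gaussian inputs and no random delays. The covariance is $C=s(L)$, where $s=h^2+\sigma^2$ is the *power spectrum*. It is deterministic and may depend on $N$. As in [1], the filter is *$K$-low pass* if
$$\mathrm{gap}_K:=\min_{i\le K}s(\lambda_i)-\max_{i>K}s(\lambda_i)>0.$$

The empirical distribution of the rescaled frequencies $\omega_i=\sqrt d(1-\lambda_i)$ converges to the semicircle law $\rho$ on $[-2,2]$. Low frequencies correspond to large $\omega$. We write $\|\cdot\|_\rho$ for the norm of $L^2(\rho)$.

**H2.** *There are a constant $B$ and a fixed function $\varphi$ of total variation at most $B$, constant on $(-\infty,-2]$ and on $[2,\infty)$, with $\int\varphi\,d\rho=0$ and $\|\varphi\|_\rho=1$. There are numbers $s_0>0$ and $\theta\ge1/N$, which may depend on $N$, such that $s$ and the profile $f=s_0(1+\theta\varphi)$ take values in $[1/B,B]$, and*
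$$\frac1{\theta^2N}\sum_{i=1}^N\big(s(\lambda_i)-f(\omega_i)\big)^2\to0\quad\text{in probability}.$$

Thus $\varphi$ is the shape of the spectrum and $\theta$ is its contrast. Section V checks H2 for ideal filters, where $\theta$ is constant, and for fixed smooth filters, where $\theta\to0$. Define
$$W=\log\int f\,d\rho-\int\log f\,d\rho,\qquad \Lambda=\frac{Nd}2\log N,\qquad M_\star=\frac{d\log N}{W}.$$
Under H2, $W$ is of order $\theta^2$.

**Problem 1.** *Given $Y_M$, the mean degree $d$ and the bound $B$, estimate $E$ and $f$.*

## III. Identifying the Graph and the Filter

Put $\Delta=\lceil d+d^{2/3}\rceil$. Let $\mathcal T$ be the set of graphs on $[N]$ with maximum degree at most $\Delta$, girth greater than $\sqrt{\log N/\log d}$, and at least $Nd/2-N$ edges. For a graph $F$ with adjacency matrix $A_F$, let $X_F=A_F/\sqrt d$.

Divide $[-2,2]$ into $\lceil\log N\rceil$ equal cells, and extend the two end cells to infinity. Let $\mathcal F$ be the set of non-constant functions that are constant on each cell, take values in $N^{-2}\mathbb Z\cap[1/(2B),2B]$, and have total variation at most $2B$ times their standard deviation under $\rho$.

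**Algorithm 1 (joint maximum likelihood).**

1. Compute $\Sigma=M^{-1}\sum_my_my_m^\top$.
2. Find $(\widehat G,\widehat f)$ minimizing $\log\det u(X_F)+\operatorname{tr}\big(u(X_F)^{-1}\Sigma\big)$ over $(F,u)\in\mathcal T\times\mathcal F$.
3. Output $\widehat E=E(\widehat G)$, $\widehat f$ and $\widehat C=\widehat f(X_{\widehat G})$.

The next proposition removes the ambiguity noted in [1] within this search space.

**Proposition 1.** *Under H1 and H2 there are events $\mathcal E$ of probability $1-o(1)$ with the following property. For any sequences $G\in\mathcal E$ and $(F,u)\in\mathcal T\times\mathcal F$ with $\|u(X_F)-C\|_{\rm F}^2=o(\theta^2N)$,*
$$|E(F)\triangle E|=o(Nd),\qquad\|u-f\|_\rho=o(\theta).$$

The proof is in Appendix B. The delicate case is an even $\varphi$, such as a centered band pass filter. The covariance then reveals the neighborhoods of the graph as sets, without saying which node owns each one. The owners are determined by the global asymmetry of $G$.

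## IV. Sampling Complexity Analysis

The entropy of $G$ is $(1+o(1))\Lambda$, and one signal carries at most $(1+o(1))NW/2$ nats about it. The ratio of these quantities is $M_\star$. Our first theorem says that this counting bound is attained: the signals are essentially free of redundancy until the entropy of the graph is exhausted.

**Theorem 1.** *Assume H1 and H2. If $M/M_\star\to\mu\in(0,\infty)$, then*
$$I(G;Y_M)=\big(\min\{\mu,1\}+o(1)\big)\Lambda.$$

**Theorem 2 (above the threshold).** *Assume H1, H2 and $\liminf M/M_\star>1$. Then Algorithm 1 satisfies, in probability,*
$$\frac{|\widehat E\triangle E|}{Nd}\to0,\qquad\frac{\|\widehat f-f\|_\rho}{\theta}\to0,\qquad\frac{\|\widehat C-C\|_{\rm F}^2}{\theta^2N}\to0.$$

**Theorem 3 (below the threshold).** *Assume H1, H2 and $\limsup M/M_\star<1$. The following hold even for estimators that know $h$, $\sigma$ and $(p_{ij})$.*

*(a) If $|\widehat E|\le N^{1+o(1)}$, then $|\widehat E\cap E|/(Nd)\to0$ in probability.*

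*(b) Every $\widehat C$ satisfies $\mathbb E\|\widehat C-C\|_{\rm F}^2\ge(1-o(1))s_0^2\theta^2N$.*

The bound in (b) is the typical error of the estimate $s_0I$, which ignores the data. The proofs are in Appendices C–F.

Theorem 1 rests on two facts. First, given the past and a negligible amount of side information, the next signal is nearly Gaussian (Lemma 4). Second, the redundancy of this Gaussian prediction is accounted for by edges that are already determined. Knowing a fraction $t$ of the edges, however they are placed, makes at most a fraction $t$ of the next signal's information redundant (Lemmas 6 and 7). Those edges cost $t\Lambda$ nats to learn, so learning part of the graph never pays off earlier than learning all of it.

## V. Application Examples

### A. Thresholds for common filters

*Ideal filters.* Fix $\sigma>0$. Let $h=1$ when $\omega$ lies in a fixed interval of $\rho$-measure $\alpha\in(0,1)$, and $h=0$ otherwise. H2 follows from the semicircle law, and
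$$M_\star=\frac{d\log N}{\log(1+\alpha\sigma^{-2})-\alpha\log(1+\sigma^{-2})}.$$
The threshold is the same for low pass, band pass and high pass filters with the same $\alpha$.

*Fixed smooth filters.* Let $s\in C^2[0,2]$ be positive and independent of $N$, with $s'(1)\ne0$. Take $s_0=s(1)$, $\theta=|s'(1)|/(s(1)\sqrt d)$ and $\varphi(\omega)=-\operatorname{sign}(s'(1))\,\omega$ on $[-2,2]$. H2 follows from Taylor's formula and $\sum_i\omega_i^2\mathbf 1\{|\omega_i|>2\}=o(N)$, which holds in probability by the proof of Lemma 2. Hence
$$M_\star\sim2\big(s(1)/s'(1)\big)^2d^2\log N.$$
For the filters $e^{\pm\tau L}$ used in [1], without noise, this is $d^2\log N/(2\tau^2)$.

### B. Blind detection of low pass signals

For $\alpha\in(0,1)$, define $\omega_\alpha$ by $\rho([\omega_\alpha,2])=\alpha$. Let $\mathcal P_\alpha$ be the set of $u\in L^2(\rho)$ with $\operatorname{ess\,inf}_{\omega>\omega_\alpha}u\ge\operatorname{ess\,sup}_{\omega<\omega_\alpha}u$.

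**Corollary 1.** *Assume H1, H2 and $\liminf M/M_\star>1$, and fix $\delta>0$. Each of the following tasks has a blind test with error probability $o(1)$.*

*(a) For fixed $\alpha$, accept when the filter is $\lfloor\alpha N\rfloor$-low pass, and reject when $\varphi$ is at $L^2(\rho)$-distance at least $\delta$ from $\mathcal P_\alpha$.*

*(b) Accept when $\mathrm{gap}_K\ge\delta$ and reject when $\mathrm{gap}_K\le-\delta$. Here we also assume that $G\sim\mathsf{SBM}(K,N,r,p)$ with $K$ fixed and known, $p\ge r$ and $d\ge32\log N$, that $f$ is $B$-Lipschitz, and that $\max_{i>K}|s(\lambda_i)-f(\omega_i)|\to0$ in probability.*

The proof is in Appendix G. Part (a) needs no cluster structure. Part (b) is the problem of [1], with a margin. For $d$ of order $\log N$ it uses $O(\log^2N)$ samples at constant contrast, and $O(\log^3N)$ for the fixed smooth filters above. The sufficient condition in [1, Theorem 2] requires $\Omega(N^2)$ samples for spectra bounded above and below, and it rests on a hypothesis about bulk eigenvectors that is not needed here. We do not claim that $M_\star$ is optimal for these binary decisions.

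## VI. Conclusions

Under H1 and H2, the graph and the profile of the power spectrum become identifiable together at $d\log N/W$ samples. The filter enters this threshold only through its spectral flatness. Our proofs do not cover exact recovery of every edge, bounded or polynomial degrees, or random delays. They also leave open which filters admit a polynomial time estimator at the threshold.

## Appendix

Constants $c>0$ and those in $O(\cdot)$ may depend on fixed quantities, but not on $N$. To prove a limit it suffices to prove it along a further subsequence of any subsequence, so we pass to subsequences freely. We use the standard inequality $\|u(X)-u(X')\|_{\rm F}\le\operatorname{Lip}(u)\|X-X'\|_{\rm F}$ for symmetric matrices.

### A. Useful Lemmas

The polynomials $U_0=1$, $U_1=\omega$, $U_{k+1}=\omega U_k-U_{k-1}$ form an orthonormal basis of $L^2(\rho)$. For a graph $F$ and a polynomial $\psi=\sum_kb_kU_k$, define
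$$J_k(F)_{ij}=d^{-k/2}\mathbf 1\{\operatorname{dist}_F(i,j)=k\},\qquad R_\psi(F)=\sum_kb_kJ_k(F).$$
Let $\mathbb T$ be the infinite $\Delta$-regular tree.

**Lemma 1.** *Fix a polynomial $\psi$.*

*(a) Uniformly over $F\in\mathcal T$, we have $\|\psi(X_F)-R_\psi(F)\|_{\rm F}^2=o(N)$. Uniformly also over functions $u$ with supremum norm and total variation $O(1)$,*
$$\tfrac1N\operatorname{tr}u(X_F)=\int u\,d\rho+o(1),\qquad\tfrac1N\|u(X_F)-R_\psi(F)\|_{\rm F}^2=\|u-\psi\|_\rho^2+o(1).$$

*(b) The spectrum of $R_\psi(\mathbb T)$ lies within $o(1)$ of $\psi([-2,2])$. For a fixed polynomial $q$, the diagonal entries of $q(R_\psi(\mathbb T))$ tend to $\int q(\psi)\,d\rho$.*

*Proof.* For fixed $k\ge1$, large girth gives
$$X_FJ_k=J_{k+1}+J_{k-1}+\Theta_kJ_{k-1},$$
where $\Theta_k$ is diagonal with entries $(\deg(i)-d-\mathbf 1_{k\ge2})/d$. The degrees are at most $\Delta$ and average at least $d-2$, so $\|\Theta_k\|_{\rm F}^2=o(N)$. The rows of $J_{k-1}$ have norm $O(1)$, so $\|\Theta_kJ_{k-1}\|_{\rm F}^2=o(N)$. Balls of fixed radius are trees. Hence $X_F$ multiplies the norm of a vector supported in such a ball by at most $2\sqrt{\Delta/d}$. Induction, applied column by column, gives $\|U_k(X_F)-J_k\|_{\rm F}^2=o(N)$.

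Since $\operatorname{tr}J_k=0$ for $k\ge1$, the eigenvalue distribution of $X_F$ converges to $\rho$ in all moments, and hence in Kolmogorov distance. Integration by parts gives the rest of (a).

On $\mathbb T$ the same recursion has $\|\Theta_k\|=o(1)$. Thus $\|\psi(X_{\mathbb T})-R_\psi(\mathbb T)\|=o(1)$ for every fixed $\psi$. Together with $\|X_{\mathbb T}\|\le2+o(1)$, this gives (b). ∎

**Lemma 2.** *On an event $\mathcal E$ of probability $1-o(1)$, the following hold, with a deterministic $o(\cdot)$ term.*

*(a) $G$ has a subgraph $G^\circ\in\mathcal T$ that misses at most $N$ edges.*

*(b) $\|C-f(X_{G^\circ})\|_{\rm F}^2=o(\theta^2N)$.*

*(c) For every permutation $\pi$, fewer than $16N$ ordered pairs $(i,j)$ are such that $\{\pi i,j\}$ and $\{i,\pi j\}$ are two distinct edges of $G$.*

*Proof.* (a) Delete the edges at nodes of degree greater than $\Delta$, and those on cycles of length at most $\sqrt{\log N/\log d}$. The expected number of the first kind is at most $Nde^{-cd^{1/3}}=o(N)$, by Chernoff's bound. For the second kind it is at most $\sum_k(\kappa d)^k=N^{o(1)}$, summing over these lengths. Finally, $|E|$ has mean $Nd/2$ and variance at most $Nd/2$.

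(b) Put $X=\sqrt d(I-L)$. Given $\{i,j\}\in E$, both degrees are at least one, and they are within $2d^{2/3}$ of $d$ except with probability $O(e^{-cd^{1/3}})$. Hence $\mathbb E\|X-A/\sqrt d\|_{\rm F}^2=o(N)$, and $\|X-X_{G^\circ}\|_{\rm F}^2=o(N)$ with high probability. By the Hoffman–Wielandt inequality, the distribution of the $\omega_i$ converges to $\rho$ together with its second moment. Approximating $\varphi$ in $L^2(\rho)$ by bounded Lipschitz functions gives $\|\varphi(X)-\varphi(X_{G^\circ})\|_{\rm F}^2=o(N)$. Now apply H2.

(c) For fixed $\pi$, each edge is used by at most four ordered pairs. From $16N$ pairs we can therefore select $2N$ whose $4N$ edges are all distinct. The probability that this happens for some $\pi$ is at most
$$N!\binom{N^2}{2N}(\kappa d/N)^{4N}\le\big(e^2\kappa^4d^4/(4N)\big)^N\to0.\qquad∎$$

In Appendices B–F we condition on $\mathcal E$. We write $H$ for Shannon entropy. For a random set $S\subseteq E$, put $t(S)=2\mathbb E|S|/(Nd)\le1+o(1)$.

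**Lemma 3.** *Every random $S\subseteq E$ satisfies $H(S)=t(S)\Lambda+o(\Lambda)$ and $H(S\mid G)=O(Nd)$.*

*Proof.* For a fixed set $S'$ we have $\mathbb P(S=S')\le\mathbb P(S'\subseteq E)\le2(\kappa d/N)^{|S'|}$. This gives the lower bound on $H(S)$. Subadditivity over pairs and concavity give $H(S)\le\mathbb E|S|\log(eN^2/\mathbb E|S|)$, which is the upper bound. Given $G$, there are $2^{O(Nd)}$ possible sets $S$. ∎

The upper bound also holds without conditioning. Applying it to $S=E$ shows that $\mathbb P(\mathcal E^c)H(G\mid\mathcal E^c)=o(\Lambda)$. Conditioning on $\mathcal E$ therefore changes $I(G;Y_M)$ by $o(\Lambda)$, and it suffices to prove the theorems under the conditioned law.

### B. Proof of Proposition 1

Write $u=u_0+u_1\widehat\varphi$, where $u_1>0$ and $\widehat\varphi$ has mean zero and norm one in $L^2(\rho)$. The total variation of $\widehat\varphi$ is at most $2B$. By Lemma 2(b), $\|u(X_F)-f(X_{G^\circ})\|_{\rm F}^2=o(\theta^2N)$. Compare the norms of the traceless parts, and then the traces, using Lemma 1. This gives $u_1=(1+o(1))s_0\theta$ and $u_0=s_0+o(\theta)$.

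By Helly's selection theorem, along a subsequence $\widehat\varphi$ converges in $L^2(\rho)$ to some $\widetilde\varphi$ of bounded variation. Then $\|\widetilde\varphi(X_F)-\varphi(X_{G^\circ})\|_{\rm F}^2=o(N)$.

*1) Matching the profiles.* For $j\ne k$,
$$0\le\tfrac1N\operatorname{tr}\big(J_j(F)J_k(G^\circ)\big)\le\Delta^{\min(j,k)}d^{-(j+k)/2}\to0.$$
For $j=k$, pass to a subsequence along which this quantity has a limit $\chi_k\in[0,1]$ for every $k$. Let $v,\widetilde v$ be functions of bounded variation, with coefficients $a_k,\widetilde a_k$ in the basis $(U_k)$. Lemma 1, applied to partial sums, gives
$$\tfrac1N\|\widetilde v(X_F)-v(X_{G^\circ})\|_{\rm F}^2\to\sum_k\Big[\chi_k(a_k-\widetilde a_k)^2+(1-\chi_k)(a_k^2+\widetilde a_k^2)\Big].\tag{1}$$
For $(v,\widetilde v)=(\varphi,\widetilde\varphi)$ every term must vanish. Thus $\widetilde\varphi=\varphi$ in $L^2(\rho)$, which proves $\|u-f\|_\rho=o(\theta)$. Since $\varphi$ is non-constant, we also get $\chi_k=1$ for some $k\ge1$.

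*2) Reducing to distance two.* For this $k$ we have $\|U_k(X_F)-U_k(X_{G^\circ})\|_{\rm F}^2=o(N)$. The function $v=\min\{U_k^2,(k+1)^2\}$ is a Lipschitz function of $U_k$, so the limit (1) is zero for $\widetilde v=v$. On $[-2,2]$ we have $v=U_0+U_2+\dots+U_{2k}$. Hence $\chi_2=1$. That is, all but $o(Nd^2)$ pairs at distance two in $F$ are at distance two in $G^\circ$.

*3) Matching the neighborhoods.* Each pair at distance two in $F$ has a unique midpoint. So for all but $o(N)$ nodes $i$, the $F$-neighborhood $\partial_Fi$ has size $(1+o(1))d$, and all but $o(d^2)$ of its pairs are at $G^\circ$-distance two.

Choose $a\in\partial_Fi$ at $G^\circ$-distance two from all but $o(d)$ members of $\partial_Fi$. Group those members by their common $G^\circ$-neighbor with $a$. By the girth condition, members of different groups are at distance four. One group therefore has size $(1-o(1))d$. Call its common neighbor $\pi i$.

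The map $\pi$ is injective. Otherwise two $F$-neighborhoods would share $(1-o(1))d$ nodes, creating a 4-cycle. Extend $\pi$ to a permutation.

*4) Matching the nodes.* For all but $o(Nd)$ edges $\{i,j\}$ of $F$, both $\{\pi i,j\}$ and $\{i,\pi j\}$ are edges of $G$. By Lemma 2(c) these two edges coincide, with $O(N)$ exceptions. As $i\ne j$, coincidence forces $\pi i=i$, and so $\{i,j\}\in E$. Both graphs have $(1+o(1))Nd/2$ edges, which gives $|E(F)\triangle E|=o(Nd)$. ∎

### C. Information Carried by the Signals

In Appendices C, D and F, rescale the samples so that $s_0=1$. Put
$$\Phi=\varphi(X_{G^\circ}),\qquad P_G=\mathcal N(0,I+\theta\Phi),\qquad Q=\mathcal N(0,I).$$
By Lemma 2(b),
$$\mathrm{KL}\big(\mathcal N(0,C)\,\|\,P_G\big)=o(\theta^2N).\tag{2}$$

Fix a compact interval $\mathcal I$ whose interior contains $[\inf\varphi,\sup\varphi]$ and on which $1+\theta x\ge c$. On $\mathcal I$ define
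$$g(x)=\theta^{-2}\big(\theta x-\log(1+\theta x)\big).$$
Extend $g$ to $\mathbb R$ by keeping $g''$ constant on each side of $\mathcal I$. Then $g(0)=g'(0)=0$ and $c\le g''\le1/c$. Since $\theta$ is bounded, we may assume that it converges, so $g$ converges in $C^2(\mathcal I)$. For $\Psi$ with spectrum in $\mathcal I$,
$$\mathrm{KL}\big(\mathcal N(0,I+\theta\Psi)\,\|\,Q\big)=\tfrac{\theta^2}2\operatorname{tr}g(\Psi).$$
Also, $w:=\int g(\varphi)\,d\rho=W/\theta^2$ is of order one.

For a random $N\times m$ matrix $Z$ and a random variable $V$, let
$$\mathsf D(Z\mid V)=\mathbb E\,\mathrm{KL}\big(\mathrm{law}(Z\mid V)\,\|\,Q^{\otimes m}\big)=\mathsf D(Z)+I(V;Z).\tag{3}$$
Samples from $P_G$ are *fresh* if, given $G$, they are independent of each other and of $V$. Write $\mathsf D_m(V)$ for (3) when $Z$ consists of $m$ fresh samples, and $\mathsf D_m$ when $V$ is trivial.

Enlarging $V$ increases $\mathsf D_m(V)$. The chain rule gives $\mathsf D_{m+1}(V)-\mathsf D_m(V)=\mathsf D_1(V,Z)$, with $Z$ fresh. Hence $m\mapsto\mathsf D_m(V)$ is convex, and it vanishes at $m=0$. By Lemma 1,
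$$\mathsf D_m(G)=(1+o(1))\,mNW/2=(1+o(1))\,m\Lambda/M_\star.\tag{4}$$

Let $\ell_V$ be the logarithm of the density of $m$ fresh samples given $V$, relative to $Q^{\otimes m}$. This density is a finite Gaussian mixture, so $\nabla\ell_V(Z)=\mathbb E[I-(I+\theta\Phi)^{-1}\mid V,Z]\,Z$. In particular,
$$\|\nabla\ell_V(Z)\|_{\rm F}=O(\theta\|Z\|_{\rm F}).\tag{5}$$

Put $\Phi_V=\mathbb E[\Phi\mid V]$. Call $V'$ a *cheap extension* of $V$ if $V$ is a function of $V'$ and $I(G;V'\mid V)=o(\Lambda)$. Call $V$ *stable* if $\mathbb E\|\Phi_{V'}-\Phi_V\|_{\rm F}^2=o(N)$ for every cheap extension $V'$. These are properties of sequences indexed by $N$, and extensions may use additional randomness.

**Lemma 4 (Gaussian prediction).** *(a) Along a subsequence, every $V$ has a stable cheap extension.*

*(b) If $V$ is stable and $V'$ is a cheap extension of $V$, then*
$$\mathsf D_1(V')\le\tfrac{\theta^2}2\big(\mathbb E\operatorname{tr}g(\Phi_V)+o(N)\big).$$

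*Proof.* (a) Call $\mathbb E\|\Phi_{V'}\|_{\rm F}^2/N$ the energy of $V'$. It is bounded. Let $e_{N,j}$ be its supremum over extensions with $I(G;V'\mid V)\le\Lambda/j$. Along a subsequence, $e_{N,j}\to e_j$ for every $j$, and $e_j$ decreases to a limit $e_\infty$.

Letting $j$ grow slowly gives a cheap extension $V'$ whose energy tends to $e_\infty$. Any cheap extension $V''$ of $V'$ is also cheap over $V$, so its energy is at most $e_\infty+o(1)$. The difference of the two energies equals $\mathbb E\|\Phi_{V''}-\Phi_{V'}\|_{\rm F}^2/N$. Thus $V'$ is stable.

(b) The variable $V'$ is itself stable, and $\mathbb E\operatorname{tr}g(\Phi_{V'})=\mathbb E\operatorname{tr}g(\Phi_V)+o(N)$. We may therefore take $V'=V$. Given $(G,V)$, let
$$z^\tau\sim\mathcal N\big(0,I+\theta(\tau\Phi+(1-\tau)\Phi_V)\big),\qquad0\le\tau\le1.$$
Then $\mathsf D_1(V)=\mathbb E\ell_V(z^1)$. Gibbs' inequality gives $\mathbb E\ell_V(z^0)\le\frac{\theta^2}2\mathbb E\operatorname{tr}g(\Phi_V)$.

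Write $z^\tau=\zeta^\tau+a\xi$, where $\xi\sim Q$ is independent and $a>0$ is a constant small enough that the covariance of $\zeta^\tau$ is at least $a^2I$. Let $\bar\ell_V(\zeta)=\mathbb E_\xi\ell_V(\zeta+a\xi)$. With $\tau$ uniform on $[0,1]$, Gaussian interpolation gives
$$\mathbb E\ell_V(z^1)-\mathbb E\ell_V(z^0)=\tfrac\theta2\,\mathbb E\operatorname{tr}\big[(\Phi-\Phi_V)\nabla^2\bar\ell_V(\zeta^\tau)\big].\tag{6}$$
By integration by parts, $\nabla^2\bar\ell_V(\zeta)=a^{-1}\mathbb E_\xi[\nabla\ell_V(\zeta+a\xi)\xi^\top]$. Bessel's inequality in each row, together with (5), yields $\mathbb E\|\nabla^2\bar\ell_V(\zeta^\tau)\|_{\rm F}^2=O(\theta^2N)$.

This Hessian is a function of $V''=(V,\tau,\zeta^\tau)$, so we may replace $\Phi$ by $\Phi_{V''}$ in (6). The extension $V''$ is cheap, because
$$I(G;V''\mid V)\le\mathbb E\,\mathrm{KL}\big(\mathrm{law}(\zeta^\tau\mid G,V,\tau)\,\|\,Q\big)=O(N).$$
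By stability and Cauchy–Schwarz, (6) is $o(\theta^2N)$. ∎

**Lemma 5 (replacing samples by fresh ones).** *Let $m=O(M_\star)$, and suppose that $\mathbb E\,\mathrm{KL}(\mathrm{law}(Z\mid G,V)\,\|\,P_G^{\otimes m})\le\beta\le\Lambda$. Then*
$$|\mathsf D(Z\mid V)-\mathsf D_m(V)|=O(\sqrt{\beta\Lambda}).$$

*Proof.* Let $Z'$ be fresh, so that $\mathsf D_m(V)=\mathbb E\ell_V(Z')$. We have
$$\mathsf D(Z\mid V)=\mathbb E\ell_V(Z)+\mathbb E\,\mathrm{KL}\big(\mathrm{law}(Z\mid V)\,\|\,\mathrm{law}(Z'\mid V)\big).$$
The last term lies in $[0,\beta]$ by joint convexity.

Talagrand's inequality [16] states that the squared 2-Wasserstein distance from a law to a Gaussian with covariance at most $bI$ is at most $2b$ times its KL divergence from that Gaussian. Applied given $(G,V)$, it provides a coupling with $\mathbb E\|Z-Z'\|_{\rm F}^2=O(\beta)$. Also $\theta^2\mathbb E\|Z'\|_{\rm F}^2=O(\theta^2mN)=O(\Lambda)$. By (5) and Cauchy–Schwarz, $|\mathbb E\ell_V(Z)-\mathbb E\ell_V(Z')|=O(\sqrt{\beta\Lambda})$. ∎

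From now on we identify an edge set with the graph it spans on $[N]$.

**Lemma 6 (subgraph inequality).** *Fix a polynomial $\psi$ with $\int\psi\,d\rho=0$ and with $\psi([-2,2])$ in the interior of $\mathcal I$. Uniformly over all subgraphs $S$ of graphs in $\mathcal T$,*
$$\operatorname{tr}g(R_\psi(S))\le\frac{2|S|}d\int g(\psi)\,d\rho+o(N).$$

*Proof.* By Lemma 1(b), for large $N$ the spectrum of $R_\psi(\mathbb T)$ lies in a fixed interval $\mathcal I_0$ that contains $0$ and is concentric with, and shorter than, $\mathcal I$.

Fix $\eta>0$. There is a fixed polynomial $q$ such that, for large $N$,
$$q\ge g\ \text{ on }\mathbb R,\qquad\|q-g\|_{C^2(\mathcal I_0)}\le\eta.$$
To construct it, approximate the limit of $g$ within $\eta/4$ in $C^2(\mathcal I)$, and add $\eta/2+((x-x_0)/a)^{2j}$. Here $x_0$ is the center of the intervals, $a$ lies strictly between their half-lengths, and $j$ is large. The $O(\cdot)$ constants below do not depend on $\eta$ or $q$.

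*1) One edge.* Let $T$ be a finite subtree of $\mathbb T$ containing a fixed edge $e$. Write $R_\psi(T)=\Psi_0+\Xi$ with $\Psi_0=R_\psi(T-e)$, and define
$$\delta_u(T)=\operatorname{tr}u(\Psi_0+\Xi)-\operatorname{tr}u(\Psi_0).$$
With respect to the two sides of $e$, the matrix $\Psi_0$ is block diagonal and $\Xi$ is block off-diagonal. At most $k\Delta^{k-1}$ paths of length $k$ use $e$, so $\|\Xi\|_{\rm F}^2=O(1/d)$.

The matrix $R_\psi(T)$ and the blocks of $\Psi_0$ are principal submatrices of $R_\psi(\mathbb T)$. Hence $\Psi_0+\tau\Xi$ has spectrum in $\mathcal I_0$ for $\tau\in[0,1]$. The function $\tau\mapsto\operatorname{tr}u(\Psi_0+\tau\Xi)$ has zero derivative at $0$. Its second derivative is at most $\sup_{\mathcal I_0}|u''|\,\|\Xi\|_{\rm F}^2$ in absolute value. Taking $u=q-g$ gives
$$\delta_q(T)=\delta_g(T)+O(\eta/d).\tag{7}$$

Next, $\theta^2\delta_g(T)=\log\det(I+\theta\Psi_0)-\log\det(I+\theta R_\psi(T))$. This is twice the mutual information between the two sides of $T$ under the Gaussian field with covariance $I+\theta R_\psi(\mathbb T)$. Therefore $\delta_g(T)$ increases with $T$.

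*2) All edges.* Insert the edges of $S$ at independent uniform times in $[0,1]$. Let $n_0=\deg\psi\cdot\deg q$. When $e$ is inserted, $\operatorname{tr}q(R_\psi)$ changes by exactly $\delta_q(T)$, where $T$ is the ball of radius $n_0$ around $e$ in the current graph. Indeed, every affected term of the trace is supported in this ball, which is a tree for large $N$.

Let $T_\tau$ be the cluster of $e$ in $\mathbb T$, cut at radius $n_0$, when each other edge is kept with probability $\tau$. If $e$ arrives at time $\tau$, then $T$ can be coupled to lie inside $T_\tau$. Put $\bar\delta=\int_0^1\mathbb E\delta_g(T_\tau)\,d\tau$. For the empty graph $R_\psi=0$, so (7) and monotonicity give
$$\operatorname{tr}g(R_\psi(S))\le\operatorname{tr}q(R_\psi(S))\le Nq(0)+|S|\big(\bar\delta+O(\eta/d)\big).\tag{8}$$

To evaluate $\bar\delta$, run the same process on a finite $\Delta$-regular graph of sufficiently large girth. Such graphs exist for every degree and girth [21]. Now $T$ has exactly the law of $T_\tau$. Dividing by the number of nodes and using Lemma 1(b),
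$$\int q(\psi)\,d\rho+o(1)=q(0)+\tfrac\Delta2\big(\bar\delta+O(\eta/d)\big).$$
Thus $\bar\delta=\frac2d\big(\int g(\psi)\,d\rho+O(\eta)+o(1)\big)$. Substitute this in (8), use $q(0)\le\eta$, and let $\eta\to0$. ∎

**Lemma 7 (predictions come from known edges).** *Fix $\varepsilon>0$. For every $V$ there is a set $S\subseteq E$, determined by $(G,V)$, such that $H(S\mid V)=o(\Lambda)$ and, for large $N$,*
$$\mathbb E\operatorname{tr}g(\Phi_V)\le\big(t(S)+\varepsilon\big)wN.$$

*Proof.* Let $\Gamma=g'(\Phi_V)$. It is a function of $V$, and $\|\Gamma\|=O(1)$. Klein's inequality gives $\operatorname{tr}g(\Phi_V)\le\operatorname{tr}g(\Psi)+\operatorname{tr}\Gamma(\Phi_V-\Psi)$ for every symmetric $\Psi$. Also $\mathbb E\operatorname{tr}\Gamma\Phi_V=\mathbb E\operatorname{tr}\Gamma\Phi$.

The function $\varphi$ can be approximated in $L^2(\rho)$ by polynomials $\psi=\sum_{k=1}^{k_0}b_kU_k$ as in Lemma 6. To see this, approximate by a continuous function with values in $[\inf\varphi,\sup\varphi]$, apply Weierstrass' theorem, and subtract the mean. Fix such a $\psi$ with $\|\varphi-\psi\|_\rho$ small in terms of $\varepsilon$. Taking $\Psi=R_\psi(S)$, Lemmas 1 and 6 show that every random $S\subseteq E(G^\circ)$ satisfies
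$$\mathbb E\operatorname{tr}g(\Phi_V)\le\big(t(S)+\tfrac\varepsilon2\big)wN+\mathbb E\operatorname{tr}\Gamma\big(R_\psi(G^\circ)-R_\psi(S)\big).\tag{9}$$

*1) Choice of $S$.* Fix a small $\eta>0$. Call a path of length $k\le k_0$ in $G^\circ$ *heavy* if its ends $a,b$ satisfy $|\Gamma_{ab}|\ge\eta d^{-k/2}$. Let $S$ consist of the edges that lie on at least $\eta d^{k-1}$ heavy paths of length $k$, for some $k\le k_0$.

The last trace in (9) is the sum of $2b_kd^{-k/2}\Gamma_{ab}$ over the paths not contained in $S$. Paths that are not heavy contribute $O(\eta N)$. At most $N\Delta\eta d^{k-1}$ heavy paths of length $k$ are not contained in $S$, and they have distinct pairs of ends. By Cauchy–Schwarz they contribute
$$O\big(d^{-k/2}\sqrt{N\Delta\eta d^{k-1}}\,\|\Gamma\|_{\rm F}\big)=O(\sqrt\eta N).$$
For small $\eta$, (9) gives the claimed inequality.

*2) Entropy of $S$.* Let $S_0$ contain each edge of $G^\circ$ independently with probability $d^{-1/(2k_0)}$. By Lemma 3, $H(S_0)=o(\Lambda)$. Form a graph from $S_0$ and all pairs with $|\Gamma_{ab}|\ge\eta d^{-k_0/2}$. Its degrees are $O(d^{k_0})$, since the rows of $\Gamma$ have bounded norm. Let $\mathcal L$ be the list of pairs at distance at most $k_0$ in this graph. It is determined by $(V,S_0)$, and $|\mathcal L|\le Nd^{O(1)}$.

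Let $e\in S$, with associated length $k$. If $k=1$, then $e\in\mathcal L$. If $k\ge2$, the girth condition shows that any other edge lies on $O(d^{k-2})$ of the paths of length $k$ through $e$. We can therefore greedily choose $\Omega(d)$ heavy paths through $e$ that share no other edge. Each of them has all its other edges in $S_0$ with probability at least $d^{-1/2}$, independently. When this happens, those $k-1$ edges and the pair of ends of the path join the two ends of $e$ in $k$ steps.

Hence $e\in\mathcal L$ with probability at least $1-e^{-c\sqrt d}$, and $t(S\setminus\mathcal L)\to0$. The set $S\cap\mathcal L$ is a subset of $\mathcal L$ of size $O(Nd)$. Therefore
$$H(S\mid V)\le H(S_0)+O(Nd\log d)+H(S\setminus\mathcal L)=o(\Lambda).\qquad∎$$

### D. Proof of Theorem 1

We first show that
$$\mathsf D_M\le\big((\mu-1)_++o(1)\big)\Lambda.\tag{10}$$
Let $Z_M$ consist of $M$ independent samples from $P_G$, and let $V$ be a stable cheap extension of $Z_M$. Fix $\varepsilon>0$, take $S$ from Lemma 7, and put $t=t(S)$.

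Append $m=\lceil M_\star(\log N)^{-1/4}\rceil$ fresh samples to obtain $Z_{M+m}$. By Lemma 7 and (4), $(V,S,Z_{M+m})$ is a cheap extension of $V$. The chain rule and Lemmas 4 and 7 give
$$\begin{aligned}\mathsf D(Z_{M+m}\mid S)-\mathsf D(Z_M\mid S)&=\sum_{j=0}^{m-1}\mathsf D_1(S,Z_{M+j})\\&\le m\,\mathsf D_1(V,S,Z_{M+m})\le\frac m{M_\star}\big(t+\varepsilon+o(1)\big)\Lambda.\end{aligned}$$

Since $I(S;Z_{M+m}\mid G)\le H(S\mid G)=O(Nd)$, Lemma 5 applies to both terms on the left with $\beta=O(Nd)$. It replaces them by $\mathsf D_{M+m}(S)$ and $\mathsf D_M(S)$, with error $O(\Lambda/\sqrt{\log N})=o(m\Lambda/M_\star)$. By convexity,
$$\mathsf D_M(S)\le\frac Mm\big(\mathsf D_{M+m}(S)-\mathsf D_M(S)\big)\le\mu\big(t+\varepsilon+o(1)\big)\Lambda.\tag{11}$$

On the other hand,
$$H(S\mid Z_M)=H(S\mid V)+I(S;V\mid Z_M)\le H(S\mid V)+I(G;V\mid Z_M)+H(S\mid G)=o(\Lambda).$$
So (3) and Lemmas 3 and 5 give
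$$\mathsf D_M(S)=\mathsf D_M+I(S;Z_M)+o(\Lambda)=\mathsf D_M+t\Lambda+o(\Lambda).$$
Comparing with (11), we get $\mathsf D_M\le((\mu-1)t+\mu\varepsilon+o(1))\Lambda$. Since $0\le t\le1+o(1)$ and $\varepsilon$ is arbitrary, (10) follows.

For the actual samples, apply Lemma 5 using (2), once with $V$ trivial and once with $V=G$. This gives
$$I(G;Y_M)=\mathsf D(Y_M\mid G)-\mathsf D(Y_M)=\mu\Lambda-\mathsf D_M+o(\Lambda).$$
The lower bound in the theorem follows from (10). The upper bound follows from $\mathsf D_M\ge0$ and $I(G;Y_M)\le H(G)=\Lambda+o(\Lambda)$. ∎

### E. Proof of Theorem 2

Let $\mathcal C$ be the set of covariances searched by Algorithm 1. Since $|\mathcal T|\le(eN/\Delta)^{N\Delta/2}$ and $\log|\mathcal F|=O(\log^2N)$, we have $\log|\mathcal C|\le\Lambda+o(\Lambda)$.

Sampling $f$ at the cell midpoints and rounding gives, for large $N$, a function $f^\dagger\in\mathcal F$ with $\|f^\dagger-f\|_\rho=o(\theta)$. By Lemmas 1 and 2, the matrix $C^\dagger=f^\dagger(X_{G^\circ})\in\mathcal C$ satisfies $\|C^\dagger-C\|_{\rm F}^2=o(\theta^2N)$.

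For $\mathcal A\subseteq[M]$, let $Y_{\mathcal A}$ be the corresponding samples. Let $\mathsf L_{\mathcal A}(C')=\log(\mathsf p_{C'}/\mathsf p_C)(Y_{\mathcal A})$ be the log-likelihood ratio of $C'$ against the true covariance. Split $[M]$ into a fixed number $n$ of nearly equal blocks $\mathcal B_j$, with $n$ so large that every complement $\mathcal A_j$ has at least $M_\star$ elements.

*1) Few candidates fit the samples in $\mathcal A_j$.* Let $\bar{\mathsf p}$ be the marginal density of $Y_{\mathcal A_j}$. By Bayes' formula,
$$\sum_{C'\in\mathcal C}e^{\mathsf L_{\mathcal A_j}(C')}=\frac{\mathbb P(G)}{\mathbb P(G\mid Y_{\mathcal A_j})}\sum_{C'\in\mathcal C}\frac{\mathsf p_{C'}}{\bar{\mathsf p}}(Y_{\mathcal A_j}).\tag{12}$$
The last sum has mean $|\mathcal C|$. As in Lemma 3, $\mathbb P(G)\le e^{-\Lambda+o(\Lambda)}$. By Theorem 1, the nonnegative variable $-\log\mathbb P(G\mid Y_{\mathcal A_j})$ has mean $o(\Lambda)$. Markov's inequality shows that (12) is at most $e^{o(\Lambda)}$ with high probability.

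*2) The maximizer fits every block.* The variable $\mathsf L_{[M]}(C^\dagger)$ has mean $-o(M\theta^2N)$. Its positive part has mean at most one, because its exponential has mean one. Moreover $\mathsf L_{[M]}(\widehat C)\ge\mathsf L_{[M]}(C^\dagger)$ and $\Lambda=O(M\theta^2N)$.

Hence there is a deterministic $\gamma\to\infty$, with $\gamma=o(M\theta^2N)$, such that with high probability $\mathsf L_{[M]}(\widehat C)\ge-\gamma$ and (12) is at most $e^\gamma$ for all $j$. Subtracting, we get $\mathsf L_{\mathcal B_j}(\widehat C)\ge-2\gamma$ for every $j$. Summing over $j\ne1$ gives $\mathsf L_{\mathcal A_1}(\widehat C)\ge-2n\gamma$.

*3) Validation on one block.* The list $\{C'\in\mathcal C:\mathsf L_{\mathcal A_1}(C')\ge-2n\gamma\}$ is determined by $(G,Y_{\mathcal A_1})$. On the event above, it contains $\widehat C$ and has at most $e^{(2n+1)\gamma}$ members. For one sample and covariances with spectra in $[1/(2B),2B]$,
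$$\int\sqrt{\mathsf p_C\mathsf p_{C'}}=\frac{(\det C\det C')^{1/4}}{\det((C+C')/2)^{1/2}}\le e^{-c\|C-C'\|_{\rm F}^2}.$$
Given $(G,Y_{\mathcal A_1})$, a member of the list therefore has $\mathsf L_{\mathcal B_1}(C')\ge-2\gamma$ with probability at most $\exp(\gamma-c|\mathcal B_1|\|C-C'\|_{\rm F}^2)$. A union bound gives $\|\widehat C-C\|_{\rm F}^2=O(\gamma/M)=o(\theta^2N)$ with high probability. Proposition 1 gives the other two claims. ∎

### F. Proof of Theorem 3

An estimator may discard samples, so we can assume that $M/M_\star\to\mu\in(0,1)$. We claim that every random $S\subseteq E$ with $H(S\mid Y_M)=o(\Lambda)$ has $t(S)\to0$.

By (2) and $H(S\mid G)=O(Nd)$, Lemma 5 applies to $Z=Y_M$ and $V=S$ with $\beta=o(\Lambda)$. Hence
$$\mathsf D_M(S)\ge I(S;Y_M)-o(\Lambda)=t(S)\Lambda-o(\Lambda).$$
Put $M'=\lceil M_\star\rceil$. By convexity, (3) and (10),
$$\mathsf D_M(S)\le\frac M{M'}\mathsf D_{M'}(S)\le\frac M{M'}\big(\mathsf D_{M'}+H(S)\big)=\mu\,t(S)\Lambda+o(\Lambda).$$
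Since $\mu<1$, the claim follows.

For (a), take $S=\widehat E\cap E$. Given $Y_M$, it is a subset of size $O(Nd)$ of a known set of size at most $N^{1+o(1)}$. Thus $H(S\mid Y_M)=o(\Lambda)$, and the claim applies.

For (b), apply Lemma 7 with $V=Y_M$. The claim gives $\mathbb E\operatorname{tr}g(\Phi_{Y_M})=o(N)$, and hence $\mathbb E\|\Phi_{Y_M}\|_{\rm F}^2=o(N)$. The minimum mean square error for $\Phi$ is therefore
$$\mathbb E\|\Phi\|_{\rm F}^2-\mathbb E\|\Phi_{Y_M}\|_{\rm F}^2=(1-o(1))N.$$
Lemma 2(b) transfers this bound to $C$. ∎

### G. Proof of Corollary 1

(a) Let $\widehat\varphi$ be $\widehat f$ centered and normalized in $L^2(\rho)$. Accept if its distance from $\mathcal P_\alpha$ is less than $\delta/2$. By Theorem 2, $\widehat\varphi\to\varphi$ in probability. So with high probability the test accepts if $\varphi\in\mathcal P_\alpha$, and rejects if $\varphi$ is at distance at least $\delta$.

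If $\varphi\notin\mathcal P_\alpha$, there are continuity points $\omega'>\omega_\alpha>\omega''$ in $(-2,2)$ with $\varphi(\omega')<\varphi(\omega'')$. Small intervals around them each contain $\Omega(N)$ of the $\omega_i$. By H2, the filter is then $\lfloor\alpha N\rfloor$-low pass with probability $o(1)$.

(b) Hold out $\lceil\sqrt M\rceil$ samples and run Algorithm 1 on the rest. All statements below hold with high probability.

*The bulk frequencies.* The $\omega_i$ with $i>K$ become dense in $[-2,2]$, so $\max_{i>K}s(\lambda_i)=\max f+o(1)$. Average $\widehat f$ under $\rho$ on the cells of a fixed partition of mesh at most $\delta/(4B)$. By Theorem 2, the largest average is within $\delta/4+o(1)$ of $\max f$.

*The clusters.* Choose a balanced $K$-partition with the most edges of $\widehat G$ inside its parts. By Bernstein's inequality and a union bound over $K^N$ partitions, this count differs from its expectation under the block model by $o(Nd)$, simultaneously for all partitions.

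That expectation is a constant plus $\frac p2\sum_{a,b}n_{ab}^2$, where $n_{ab}$ is the overlap of part $a$ with true block $b$. Since $pN\ge d/2$, the chosen partition has $\sum n_{ab}^2\ge N^2/K-o(N^2)$. Up to relabeling, it therefore misplaces $o(N)$ nodes. Let $\Pi$ and $\Pi_0$ be the $N\times K$ matrices of normalized indicators of the chosen and true partitions. Then $\|\Pi-\Pi_0\|=o(1)$.

*The first $K$ frequencies.* For independent edges with $N\max p_{ij}=O(d)$ and $d\ge\log N$, we have $\|A-\mathbb EA\|=O(\sqrt d)$ [22, Theorem 5.2]. By Chernoff's bound, all degrees are at least $d/2$, and all but $o(N)$ of them are $(1+o(1))d$. It follows that
$$\|I-L-\Pi_0\Theta\Pi_0^\top\|=o(1),\qquad\Theta=\frac{pI_K+r\mathbf 1\mathbf 1^\top}{p+rK}\succeq\frac{I_K}{K+1}.$$
By the Davis–Kahan theorem, the columns of $\Pi$ span the first $K$ eigenvectors of $L$ up to $o(1)$. As $\|C\|\le B$, the smallest eigenvalue of $\Pi^\top C\Pi$ is $\min_{i\le K}s(\lambda_i)+o(1)$. The held-out samples estimate this $K\times K$ matrix consistently.

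We have thus estimated $\mathrm{gap}_K$ within $\delta/4+o(1)$, and the sign of the estimate is the required test. ∎
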